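# Recovering a Small Community in Multi-Layer Networks with Covariates: A Fast Algorithm and a Matching Low-Degree Bound

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This article asks how small a community can be and still be found efficiently from a multi-layer network and node-wise covariates. One community is hidden in a known background. Each layer and each Gaussian covariate responds to it through an unknown bounded coefficient with a known prior. We derive an explicit critical size. Above it, an algorithm recovers every label in almost linear time. Below it, no polynomial estimator of degree up to a power of the number of nodes improves on the trivial one. The bounds match in the leading constant, and they allow unequal layer sparsities and arbitrarily many layers and covariates. They require the community to be polynomially smaller than the network, the signal per node pair to be polynomially weak, the total signal to concentrate, and the usable covariate signal to be sub-logarithmic. The formula shows that high-dimensional covariates add to the network signal like one more layer, whereas low-dimensional covariates multiply it by the exponential of their squared separation.

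**KEYWORDS** Community detection; Low-degree polynomials; Message passing; Multi-layer network; Network homophily; Unbalanced communities

## 1. Introduction

The group of interest in a network is often a small one, such as a ring of fraudulent accounts or a narrow research specialty. Evidence about it may be spread thinly over many kinds of links and many node attributes. The analyst rarely knows beforehand how each of these sources responds to the group.

Xu, Zhen, and Wang (2023) combine such sources by appending the Gram matrix of the covariates to the adjacency tensor as an extra layer. Their theory permits unbalanced communities, but it gives only sufficient conditions for consistency. For balanced communities, sharp thresholds support the view of covariates as a layer: with a common labeling, the signal-to-noise ratios of the sources add up (Deshpande et al. 2018; Ma and Nandy 2021; Gong, Huang, and Li 2026). Lei, Zhang, and Zhu (2024) give low-degree evidence that ignorance of which layers are assortative carries a computational cost.

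Sharp results for a small community concern a single source with known parameters. Message passing succeeds once a signal-to-noise ratio exceeds $1/e$ (Deshpande and Montanari 2015; Hajek, Wu, and Xu 2018). Sohn and Wein (2025) prove the matching lower bound for planted dense subgraphs in the low-degree framework of Schramm and Wein (2022). Fu and Sohn (2026) extend it to hypergraphs, obtain almost exact recovery in polynomial time, and ask whether exact recovery is possible. Side information with a known law is studied by Kadavankandy et al. (2016) and Saad and Nosratinia (2018). The latter show that a finite-valued attribute multiplies the signal of belief propagation by one plus a chi-squared divergence, with a converse for local algorithms.

In this article, we determine the critical size when there are many layers and covariates, and their coefficients must be learned together with the community. If each of the $n$ nodes is a member with probability $k/n$, then under Assumptions A–C below the critical value of $k$ is
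$$k^*=\Big(n\,\sup_{x>0}xe^{-\Psi(x)}\Big)^{1/2},$$
where $\Psi$ is an explicit sum with one term for each layer and each covariate. Theorem 1 gives exact recovery in almost linear time when $k\ge(1+\epsilon)k^*$. Theorem 2 shows that low-degree polynomials recover nothing when $k\le(1-\epsilon)k^*$. For a single layer, Theorem 1 also answers the question of Fu and Sohn (2026) for graphs within our parameter range.

The formula says when covariates are worth a layer. Suppose that the layers are known and have total signal $\Lambda$ per node pair, and that $p$ covariates have a mean shift of length $\Delta\to\infty$ with equal entries of unknown signs. Corollary 1 gives
$$\frac{n}{e\,(k^*)^2}\sim\min\Big\{\Lambda+\frac{\Delta^4}{p},\ \Lambda e^{\Delta^2}\Big\}.$$
The additive law therefore holds in high dimension, and a multiplicative law replaces it in low dimension. With many weak layers of unknown signs, low-dimensional covariates of fixed separation divide the number of layers required by $e^{3\Delta^2}$ (Corollary 2).

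The main difficulty is that the coefficients are only partly learnable at the threshold. The lower bound must capture exactly how much can be learned about each of them. For the spiked Wigner model, exact low-degree errors of this kind were obtained by Montanari and Wein (2025), Li (2026), and Fu et al. (2026). Here a sparse Bernoulli tensor is coupled to a Gaussian matrix and the membership probabilities vanish, and we give a direct proof.

Section 2 presents the model, the critical size and the algorithm. Section 3 states the results, and Section 4 summarizes them and their limits. All proofs are in the Appendix.

### 1.1. Notations

Write $[n]=\{1,\dots,n\}$ and $\ell=\log n$. For $v\in\mathbb R^n$ and $I\subset[n]$, let $v_I=\prod_{i\in I}v_i$, with $v_\emptyset=1$. The Euclidean and maximum norms are $\|v\|$ and $\|v\|_\infty$. A multi-index $\alpha$ is identified with a multiset, $|\alpha|$ is its size, and $\alpha!$ is the product of the factorials of its multiplicities. The monic Hermite polynomials are $\mathrm{He}_k$, and $N$ is a standard normal variable. Positive constants $C$ and $c'$ may change from line to line. They, and all $o(1)$ terms in the proofs of the theorems, depend only on the constants $c$ and $\epsilon$ of Section 3.

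## 2. Proposed Method

### 2.1. A Small Community with Covariates

The labels $z_i\sim\mathrm{Bernoulli}(\eta_i)$, $i\in[n]$, are independent. The basic case is $\eta_i=k/n$, and unequal values represent prior information about the nodes.

There are $L\ge1$ layers and $p\ge0$ covariates, and we call each of them a *channel*. Channel $a$ has a scale $d_a>0$ and an unknown coefficient $\theta_a\sim\pi_a$, where $\pi_a$ is supported in $[-1,1]$. The labels and coefficients are mutually independent. Given them, we observe the independent variables
$$A^{(a)}_{ij}\sim\mathrm{Bernoulli}(s_a+d_a\theta_az_iz_j)\quad\text{for each layer $a$ and } i<j,$$
$$X_{ia}\sim N(d_a\theta_az_i,\,1)\quad\text{for each covariate $a$ and } i\in[n].$$
The edge probabilities are assumed to lie in $[0,1]$. This is a two-block case of the model of Xu, Zhen, and Wang (2023), with priors on the connectivities and the covariate mean of the small block. The quantities $\eta_i,s_a,d_a,\pi_a$ are known and may depend on $n$. A point mass $\pi_a$ represents a known coefficient. Other priors allow a layer to be assortative, disassortative or irrelevant.

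An *entry* is a pair $(a,I)$ with $I\subset[n]$ and $|I|=r_a$, where $r_a=2$ for a layer and $r_a=1$ for a covariate. For layers and covariates respectively, put
$$Y_{a,\{i,j\}}=\frac{A^{(a)}_{ij}-s_a}{\sqrt{s_a(1-s_a)}},\quad\lambda_a=\frac{d_a^2}{s_a(1-s_a)};\qquad Y_{a,\{i\}}=X_{ia},\quad\lambda_a=d_a^2 .$$
In both cases $Y_{a,I}$ has conditional mean $\mu_{a,I}=\sqrt{\lambda_a}\,\theta_az_I$, and it has conditional variance one when $z_I=0$.

### 2.2. The Critical Size

Consider the scalar observation $\xi=\gamma\theta_a+\sqrt\gamma N$. The posterior mean of $\theta_a$ and its second moment are
$$u_a(\xi,\gamma)=\frac{\int\theta e^{\theta\xi-\gamma\theta^2/2}\,\pi_a(d\theta)}{\int e^{\theta\xi-\gamma\theta^2/2}\,\pi_a(d\theta)},\qquad\phi_a(\gamma)=\mathbb E\,u_a(\xi,\gamma)^2 .$$
Define
$$\gamma_a(x)=\frac{\lambda_ax^{r_a}}{r_a!},\qquad\psi_a(x)=\gamma_a'(x)\,\phi_a(\gamma_a(x)),\qquad\Psi(x)=\sum_a\psi_a(x).$$
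The two quantities to be compared are
$$S_n=\sum_{i=1}^n\eta_i^2\qquad\text{and}\qquad S_n^*=\sup_{x>0}\,xe^{-\Psi(x)}. \tag{1}$$
In the basic case $S_n=k^2/n$. Let $\Psi_{\rm net}$ be the part of $\Psi$ due to the layers. It increases continuously from $0$ to $\infty$, and we define $x_n$ by $\Psi_{\rm net}(x_n)=1$.

The intuition for (1) is as follows. Node weights $v$ with $\|v\|^2\approx\langle v,z\rangle\approx x$ let us observe $\theta_a$ at signal-to-noise ratio $\gamma_a(x)$. The estimated coefficients then let us observe each $z_i$ at signal-to-noise ratio $\Psi(x)$. Reweighting the nodes by their likelihood ratios replaces $x$ with $S_ne^{\Psi(x)}$. This map has no fixed point exactly when $S_n>S_n^*$.

### 2.3. Cross-Fitted Message Passing

To carry out this iteration, we compute each update from estimates that omit the block being updated. This is a block version of the self-avoidance used in color coding (Alon, Yuster, and Zwick 1995; Hopkins and Steurer 2017). It makes the required independence exact.

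Suppose that $S_n\ge(1+\epsilon)S_n^*$, and let $c$ be the constant in Section 3. Set
$$\delta=\tfrac13\log(1+\epsilon),\quad y_t=e^{(t+2)\delta}S_n^*,\quad T=\min\{t\ge0:y_t\ge x_n\ell^2\},\quad J=\lceil\ell\,T\,\Psi(y_T)\rceil .$$
By (1),
$$\Psi(y_t)\ge(t+2)\delta. \tag{2}$$
Call channel $a$ *weak* if $\gamma_a(x_n)\le n^{c/20}$, and *strong* otherwise. Partition the nodes into $\mathcal N_1,\dots,\mathcal N_J$ and the weak channels into $\mathcal H_1,\dots,\mathcal H_J$, and choose $\omega_i\in\{0,\eta_i\}$, so that for every $j$
$$\frac{y_0}{J}\le\sum_{i\in\mathcal N_j}\omega_i^2\le\frac{y_0}{J}+1,\qquad\sum_{a\in\mathcal H_j}\psi_a(y_T)\le\frac{2\Psi(y_T)}{J}. \tag{3}$$
Block $j$ is $\mathcal N_j\cup\mathcal H_j$. Strong channels belong to no block.

For a set $U\subset[J]$ of omitted blocks, write $U+j=U\cup\{j\}$. We define node weights $v^{t,U}$ for $|U|\le2(T-t)+2$ and estimates $\hat\theta^{t,U}$ for $|U|\le2(T-t)+1$. Both vanish on the omitted blocks. On the other blocks, start from $v_i^{0,U}=\omega_i$.

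*Channel step.* For $a\in\mathcal H_j$ with $j\notin U$, take $v=v^{t,U+j}$. For strong $a$, take $v=v^{0,U}$. With $\xi_a=\sqrt{\lambda_a}\sum_Iv_IY_{a,I}$ and $\gamma=\gamma_a(\|v\|^2)$, set
$$\hat\theta_a^{t,U}=u_a(\xi_a,\gamma)\ \text{ if $a$ is weak},\qquad\hat\theta_a^{t,U}=\frac{\mathbb E\theta_a^2}{1+\gamma\,\mathbb E\theta_a^2}\,\xi_a\ \text{ if $a$ is strong}.$$

*Node step.* For $i\in\mathcal N_j$ with $j\notin U$, take $v=v^{t,U+j}$ and $\hat\theta=\hat\theta^{t,U+j}$, and compute
$$\zeta_i=\sum_{(a,I):\,i\in I}\sqrt{\lambda_a}\,\hat\theta_a\,v_{I\setminus\{i\}}Y_{a,I},\qquad m=\sum_a\hat\theta_a^2\,\gamma_a'(\|v\|^2). \tag{4}$$
Let $\tau\in[0,1]$ solve $(2\tau-\tau^2)m=(t+1)\delta$, with $\tau=0$ if there is no solution. Set
$$v_i^{t+1,U}=\omega_i\exp\{\tau\zeta_i+(\tau-\tfrac32\tau^2)m\}.$$

*Output.* Compute (4) with $t=T$ and $U=\emptyset$, and return $\hat z_i=\mathbf 1\{\zeta_i>m/2\}$.

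## 3. Theory

Fix $c,\epsilon\in(0,1)$. Let $\kappa_n$ be the larger of $1$ and the maximum of $d_a/s_a$ over the layers.

**Assumption A.** Every layer has $0<s_a\le1/2$, and every channel has $\mathbb E\theta_a^2\ge c$.

The second condition says that $d_a$ is the true scale of the effect in channel $a$. It gives the following regularity.

**Lemma 1.** Under Assumption A, the following hold.

(i) $\phi_a$ is nondecreasing, $\phi_a(\gamma)\ge\min(1,\gamma)/C$, and $0\le\mathbb E\theta_a^2-\phi_a(\gamma)\le\min(1,1/\gamma)$.

(ii) For $t\ge1$, $\phi_a(t\gamma)\le t^C\phi_a(\gamma)$, $\psi_a(tx)\le t^C\psi_a(x)$, and $\Psi(tx_n)\ge t$.

(iii) The supremum in (1) is attained at a point $x^*$, and $x_ne^{-\Psi(x_n)}\le S_n^*\le x^*\le x_n$.

**Assumption B.** $x_n\ge n^c$ and $\kappa_n\max_i\eta_i\le n^{-c}$.

**Assumption C.** $\Psi(x_n)\le(\log n)^{1-c}$ and $\sum_a\gamma_a'(x_n)^2\operatorname{Var}(\theta_a^2)\le n^{-c}$.

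In the basic case with bounded density ratios, Assumption B places the problem polynomially between the sizes $\sqrt n$ and $n$. The first part of Assumption C limits the covariate signal, since $\Psi_{\rm net}(x_n)=1$. The second part makes the threshold nonrandom. After decreasing $c$, it holds whenever each channel has either a deterministic $|\theta_a|$ or a polynomially small $\gamma_a'(x_n)$. No further restriction is placed on $L$, $p$ or the relative sparsities of the layers. By Lemma 1, $S_n^*=x_nn^{-o(1)}\ge n^{c-o(1)}$.

**Theorem 1.** Under Assumptions A–C, if $S_n\ge(1+\epsilon)S_n^*$, then the estimator of Section 2.3 satisfies $\mathbb P(\hat z=z)\to1$. Given $x_n$ and $S_n^*$, it uses $n^{o(1)}(E+np+n+L)$ arithmetic operations and evaluations of scalar functions, where $E$ is the total number of edges.

**Theorem 2.** Under Assumptions A–C, suppose that $S_n\le(1-\epsilon)S_n^*$ and $D\le(S_n^*)^{1/3}/\log n$. Then, uniformly over $i\in[n]$ and over polynomials $f_i$ of degree at most $D$ in the layers and covariates,
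$$\mathbb E(f_i-z_i)^2\ge(1-o(1))\,\eta_i .$$

The estimator $f_i=0$ has error $\eta_i$. Thus an arbitrarily small relative change in $S_n$ separates exact recovery from the failure of all polynomials of degree $n^{\Omega(1)}$. For one known layer with $\theta_a=1$, we have $\Psi(x)=\lambda_ax$ and $S_n^*=1/(e\lambda_a)$. This is the threshold of Sohn and Wein (2025), whose bound reaches higher degrees in that case.

In the next two corollaries, $\eta_i=k/n$, so that under Assumptions A–C the critical size is $k^*=(nS_n^*)^{1/2}$. Each covariate has $d_a=\Delta/\sqrt p$ and $\theta_a$ uniform on $\{\pm1\}$.

**Corollary 1.** Suppose that the layers have known coefficients in $\{\pm1\}$, and let $\Lambda=\sum_{\text{layers}}\lambda_a$. If $\Delta\to\infty$, or if $\Delta>0$ is fixed and $p\Lambda\to0$, then
$$\frac1{eS_n^*}\sim\min\Big\{\Lambda+\frac{\Delta^4}{p},\ \Lambda e^{\Delta^2}\Big\}.$$

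Here $x_n=1/\Lambda$, and Assumption C holds if $1+\min\{\Delta^2,\Delta^4/(p\Lambda)\}\le(\log n)^{1-c}$.

The gain $e^{\Delta^2}$ can come from covariates that are useless alone. Even with $\theta$ known, the posterior probability of $z_i=1$ given $X$ is at most $\eta_i/(1-\eta_i)$ times the likelihood ratio. Its second moment is therefore at most $\eta_i^2e^{\Delta^2}/(1-\eta_i)$, which is $o(\eta_i)$ when $\Delta^2=o(\log n)$.

**Corollary 2.** Suppose that the layer coefficients are uniform on $\{\pm1\}$, and let $\Lambda_2=\sum_{\text{layers}}\lambda_a^2$. If $\max_{\text{layers}}\lambda_a=o(\Lambda_2^{2/3})$, $\Delta>0$ is fixed and $p=o(\Lambda_2^{-1/3})$, then
$$S_n^*\sim e^{-\Delta^2}\Big(\frac{2}{3e\Lambda_2}\Big)^{1/3}.$$

For $L$ layers of equal strength $\lambda$, the threshold in this regime is $\tfrac{3e}{2}L\lambda^2e^{3\Delta^2}(k^2/n)^3=1$.

The last corollary quantifies network homophily. Let each node carry a further attribute $\tilde x_i$ in an arbitrary space. Suppose that the pairs $(z_i,\tilde x_i)$ are iid with a known law, and that the attributes are independent of $(\theta,A,X)$ given $z$. Put $\eta_i=\mathbb P(z_i=1\mid\tilde x_i)$, $k=n\mathbb E\eta_1$ and $h=\mathbb E\eta_1^2/\mathbb E\eta_1$. Then $h$ is the probability that a new node with the same attribute as a random member is itself a member.

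**Corollary 3.** If Assumptions A–C hold almost surely, then Theorems 1 and 2 hold with $kh$ in place of $S_n$. In Theorem 2 the bound becomes $(1-o(1))k/n$, and the coefficients of $f_i$ may depend arbitrarily on the attributes.

## 4. Summary

For one small community under Assumptions A–C, the layers and covariates affect the threshold only through $\sup_xxe^{-\Psi(x)}$, and prior information only through $\sum_i\eta_i^2$. Cross-fitted message passing recovers the community exactly above this threshold, and low-degree polynomials fail below it. Treating covariates as one more layer gives the right accounting in high dimension, while in low dimension their effect is multiplicative.

Theorem 2 is unconditional for polynomials, but it is only evidence of hardness for general polynomial-time algorithms. We have not treated unknown background parameters, unknown priors, correlated covariates or several small communities. The results are asymptotic, and the factor $n^{o(1)}$ in the running time may be large at practical sample sizes.

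## Appendix

Throughout, $n$ is sufficiently large.

**Proof of Lemma 1.** The difference $\mathbb E\theta_a^2-\phi_a(\gamma)=\mathbb E\operatorname{Var}(\theta_a\mid\xi)$ is at most the error $\nu/(1+\nu\gamma)$ of the best affine estimator, where $\nu=\operatorname{Var}\theta_a\le1$. Hence
$$\phi_a(\gamma)\ge(\mathbb E\theta_a)^2+\frac{\nu^2\gamma}{1+\nu\gamma}. \tag{5}$$
One of $(\mathbb E\theta_a)^2$ and $\nu$ is at least $c/2$, which gives the bounds in (i).

We use the identity $\phi_a'(\gamma)=\mathbb E[\operatorname{Var}(\theta_a\mid\xi)^2]$ of Guo et al. (2011). The posterior variance is at most one, so $0\le\gamma\phi_a'(\gamma)\le\min(\gamma,1)\le C\phi_a(\gamma)$. This gives monotonicity and, on integrating, the first two bounds in (ii). The third holds because $\Psi_{\rm net}(x)/x$ is nondecreasing.

For $x>x_n$ we have $x\Psi'(x)\ge\Psi_{\rm net}(x)>1$, so $xe^{-\Psi(x)}$ is decreasing there. This proves (iii). □

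### A.1. Analysis of the Algorithm

Assume the conditions of Theorem 1, and put $b=n^{-c/2}$. Lemma 1 and Assumption C give, uniformly in $t\le T$,
$$T=O(\ell^{1-c}),\qquad y_t=x_nn^{o(1)},\qquad\ell^2\le\Psi(y_T)\le\ell^C,\qquad J\le\ell^C. \tag{6}$$
Each weak channel therefore satisfies
$$\gamma_a(2y_T)\le n^{c/20+o(1)},\qquad\psi_a(y_T)\le\gamma_a'(y_T)\le b. \tag{7}$$
Since $S_n\ge e^\delta y_0\ge y_0+J$ and $b\le\Psi(y_T)/J$, greedy assignment achieves (3).

Let $\mathcal F_U$ be generated by the labels and coefficients outside the blocks in $U$, together with the observations that involve only those nodes and channels. By induction, $v^{t,U}$ and $\hat\theta^{t,U}$ are $\mathcal F_U$-measurable.

Put $\rho_t=\ell^{C_1t}n^{-c/8}$, where $C_1$ is chosen last and no other constant depends on it. By (6), $\rho_t=n^{-c/8+o(1)}$. Call an event *rare* if its probability is at most $n^{-c'}$. We make two definitions.

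- The vector $v=v^{t,U}$ is *accurate* if $\kappa_n\|v\|_\infty\le b$ and both $\|v\|^2$ and $\langle v,z\rangle$ are within a factor $1\pm\rho_t$ of $y_t(1-|U|/J)$.
- For $\hat\theta=\hat\theta^{t,U}$ and $r\in\{1,2\}$, let $M_r=\sum_{a:r_a=r}\gamma_a'(y_t)\hat\theta_a\theta_a$ and $V_r=\sum_{a:r_a=r}\gamma_a'(y_t)\hat\theta_a^2$. Then $\hat\theta$ is *accurate* if
$$\|\hat\theta\|_\infty\le2,\qquad\max_r|M_r-V_r|\le\ell^{C_2}\rho_t,\qquad|V_1+V_2-\Psi(y_t)|\le C_2/\ell .$$

The variable $\langle v^{0,U},z\rangle$ has mean $\|v^{0,U}\|^2$ and variance at most $2y_0$. By (3) and Chebyshev's inequality, outside a rare event $v^{0,U}$ is accurate, even with $n^{-c/4}$ in place of $\rho_0$.

We will also use that every layer entry satisfies
$$|\sqrt{\lambda_a}\,Y_{a,I}|\le\kappa_n,\qquad|\operatorname{Var}(Y_{a,I}\mid z,\theta)-1|\le2\kappa_nz_I. \tag{8}$$

**Lemma 2.** For a suitable $C_2$, it is rare that all the $v^{t,U+j}$, $j\notin U$, are accurate while $\hat\theta^{t,U}$ is not.

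**Proof of Lemma 2.** Suppose that the vector $v$ used for channel $a$ is accurate with relative error $\rho\ge b$, and let $\gamma=\gamma_a(\|v\|^2)$. The vector $v$ uses no observation from channel $a$. Hence, given $v$, $z$ and $\theta_a$, the statistic $\xi_a$ is either Gaussian or a sum of independent terms bounded by $b$. Using (8) and $2\sum_{i<j}w_iw_j=(\sum_iw_i)^2-\sum_iw_i^2$, we find that
$$\xi_a\ \text{ has mean }\ \gamma\theta_a(1+O(\rho))\ \text{ and variance }\ \gamma(1+O(b)). \tag{9}$$

*(I) Weak channels.* Fix $j\notin U$, condition on $\mathcal F_{U+j}$, and let $a\in\mathcal H_j$. Write $u=u_a(\cdot,\gamma)$, and let $F$ be either $\theta_au$ or $u^2$. The derivatives of $u$ are cumulants of a law on $[-1,1]$. So the first three derivatives of $F$ are bounded by an absolute constant, and $|F'|\le2u'$.

We compare $\xi_a$ with $\xi^\circ=\gamma\theta_a+\sqrt\gamma N$ in three steps.

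1. Replace the summands of $\xi_a$ one at a time by Gaussians with the same mean and variance. By Taylor's formula, this changes $\mathbb EF$ by at most $Cb\gamma$.
2. Change the variance to $\gamma$. This also costs at most $Cb\gamma$.
3. Change the mean to $\gamma\theta_a$. This costs at most $C\rho_t\gamma\,\mathbb Eu'(\xi^\circ)+C\rho_t^2\gamma^2$.

Since $u'$ is the posterior variance, $\mathbb Eu'(\xi^\circ)\le\min(1,1/\gamma)$. By (7), the total error is at most $C\rho_t\min(1,\gamma)$. Lemma 1 then shows that both $\mathbb E\hat\theta_a\theta_a$ and $\mathbb E\hat\theta_a^2$ equal $(1+O(\rho_t))\phi_a(\gamma)$.

The pairs $(\theta_a,\hat\theta_a)$, $a\in\mathcal H_j$, are conditionally independent. The contribution of $\mathcal H_j$ to $M_r$ or $V_r$ thus has variance at most
$$\sum_{a\in\mathcal H_j}\gamma_a'(y_t)^2\,\mathbb E\hat\theta_a^2\le Cb\,\Psi(y_T).$$
Outside a rare event, each such contribution is within $n^{-c/8}$ of its mean. Summing over $j$, the weak channels contribute at most $\ell^C\rho_t$ to $|M_r-V_r|$.

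Moreover, $\|v\|^2=y_t(1+O(T/J))$, and by (3) the omitted blocks account for $O(T\Psi(y_T)/J)=O(1/\ell)$ of $\Psi(y_t)$. By Lemma 1(ii), the weak channels contribute $\sum_{a\text{ weak}}\psi_a(y_t)+O(1/\ell)$ to $V_1+V_2$.

*(II) Strong channels.* Condition on $z$. Outside a rare event, (9) holds with $\rho=n^{-c/4}$, and here $\gamma\ge n^{c/20-o(1)}$. Lemma 1(i) gives $\sum_{a\text{ strong}}\gamma_a'(y_t)\le C\Psi(y_T)$. It also shows that there are at most $Cx_n\Psi(x_n)\le n^{1+o(1)}$ strong channels, where we used $S_n^*\le S_n\le n$.

By Bernstein's inequality, outside a rare event $|\hat\theta_a-\theta_a|\le2n^{-c/50}$ for all strong $a$. By Assumption C, $\sum_{a\text{ strong}}\gamma_a'(y_t)\theta_a^2$ has variance at most $n^{-c+o(1)}$ under the prior. Together with Lemma 1(i), this shows that outside a rare event the strong channels contribute $\sum_{a\text{ strong}}\psi_a(y_t)+O(1/\ell)$ to $V_1+V_2$.

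The shrinkage factor in $\hat\theta_a$ would give $\mathbb E\hat\theta_a(\hat\theta_a-\theta_a)=0$ if (9) had no error terms. The fourth central moment of $\xi_a$ given $\theta_a$ is $O(\gamma^2)$. Consequently,
$$\mathbb E\hat\theta_a(\hat\theta_a-\theta_a)=O(n^{-c/4}),\qquad\mathbb E\hat\theta_a^2(\hat\theta_a-\theta_a)^2=O(\gamma^{-1}+n^{-c/2}).$$
These terms are conditionally independent across $a$, and $\gamma_a'(y_t)/\gamma\le n^{-c+o(1)}$. The strong part of $M_r-V_r$ therefore has $L^2$ norm at most $n^{-c/4+o(1)}$, and it exceeds $n^{-c/8}$ in absolute value only on a rare event. Combining (I) and (II) proves the lemma. □

**Lemma 3.** Condition on $\mathcal F_{U+j}$, and suppose that $v^{t,U+j}$ and $\hat\theta^{t,U+j}$ are accurate. Then $m=\Psi(y_t)+O(1/\ell)$ in (4), and the pairs $(z_i,\zeta_i)$, $i\in\mathcal N_j$, are independent. For $|s|\le k_0:=\lceil6/c\rceil$,
$$\log\mathbb E[e^{s\zeta_i}\mid z_i]=sz_im+\tfrac12s^2m+O(\ell^C\rho_t). \tag{10}$$

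**Proof of Lemma 3.** We have $m=V_1+V_2\|v\|^2/y_t$, which gives the first claim. Since $v$ vanishes on $\mathcal N_j$, different nodes of $\mathcal N_j$ use disjoint sets of observations, none of which enters $\mathcal F_{U+j}$. This gives independence.

Given $z_i$, the mean of $\zeta_i$ is
$$z_i\big(M_1+M_2\langle v,z\rangle/y_t\big)=z_im+O(\ell^C\rho_t).$$
By (8) and $\kappa_n\sum_kv_k^2z_k\le b\langle v,z\rangle$, its variance is $m(1+O(b))$. Each centered summand $W$ of $\zeta_i$ is Gaussian or bounded by $4b$, so $\log\mathbb Ee^{sW}=\frac12s^2\,\mathbb EW^2\,(1+O(b))$. Summing gives (10). □

**Proof of Theorem 1.** Consider a node step with $t<T$ under the conditions of Lemma 3, and put $g=(t+1)\delta$. By (2), $m\ge g$. Hence $(2\tau-\tau^2)m=g$, and $\tau^2m\le\tau m\le g=o(\ell)$. Write $v_i^{t+1,U}=\omega_iR_i$, where $R_i$ is the exponential factor. By (10),
$$\mathbb E[R_i\mid z_i=1]=e^g(1+O(\ell^C\rho_t)),\qquad\mathbb E[R_i^2\mid z_i=0]=e^g(1+O(\ell^C\rho_t)),$$
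and $\mathbb E[R_i^k\mid z_i]\le n^{o(1)}$ for $1\le k\le k_0$.

Recall that $\omega_i\eta_i=\omega_i^2$, $\eta_i\le n^{-c}$ and $y_0e^g=y_{t+1}$. Each of the sums
$$\sum_{i\in\mathcal N_j}\omega_iR_iz_i\qquad\text{and}\qquad\sum_{i\in\mathcal N_j}\omega_i^2R_i^2$$
therefore has mean $(y_{t+1}/J)(1+O(\ell^C\rho_t))$ and variance at most $n^{o(1)}y_0$. Since $y_0\ge n^{c-o(1)}$, a relative deviation above $n^{-c/8}$ is rare. Markov's inequality with the $k_0$th moment shows that $\max_iR_i>n^{c/2}$ is also rare. Otherwise, $\kappa_n\omega_iR_i\le b$ by Assumption B.

Choose $C_1$ larger than the exponents $C$ above. It is then rare that all the inputs to $v^{t+1,U}$ are accurate while $v^{t+1,U}$ is not. The number of pairs $(t,U)$ is at most $(T+1)(J+1)^{2T+2}$, which is $n^{o(1)}$ by (6). By Lemma 2 and a union bound, all weights and estimates are accurate with probability tending to one.

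At the output step, accurate inputs give $m\ge\ell^2/2$. Chernoff's bound with $s=\pm1/2$ in (10) shows that each node is misclassified with conditional probability at most $2e^{-m/8}=o(1/n)$. Hence $\mathbb P(\hat z=z)\to1$.

Each step needs one pass over the edges, nodes, channels and covariate entries, because the centering terms depend on $v$ only through $\sum_iv_i$ and $\|v\|^2$. There are $n^{o(1)}$ steps, which gives the running time. □

### A.2. The Low-Degree Bound

We construct a dual certificate in the sense of Sohn and Wein (2025), by rewriting $\mathbb E[z_if]$ one latent variable at a time. Multi-indices range over entries. For a multi-index $\beta$, write
$$\lambda^\beta=\prod_{(a,I)}\lambda_a^{\beta_{a,I}},\qquad\theta^\beta=\prod_{(a,I)}\theta_a^{\beta_{a,I}},\qquad z^\beta=\prod_{(a,I)}z_I^{\beta_{a,I}},$$
and let $z^{\beta\setminus i}$ be $z^\beta$ with all factors $z_i$ removed.

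**Lemma 4.** Let $G$ be a polynomial in $\mu=(\mu_{a,I})$, and let $W$ be a bounded function of $(z,\theta)$.

(i) If $W$ does not depend on $z_i$, then
$$\mathbb E[z_iWG(\mu)]=\sum_\beta\frac{\lambda^{\beta/2}}{\beta!}\,\mathbb E\Big[\frac{\eta_i(1-z_i)}{1-\eta_i}\,\theta^\beta z^{\beta\setminus i}\,W\,\partial^\beta G(\mu)\Big],$$
where $\beta$ ranges over multisets of entries containing node $i$.

(ii) For each channel $a$ and each $\gamma>0$, there are bounded functions $g_{a,k}$ with $\sum_{k\ge0}\mathbb Eg_{a,k}(\theta_a)^2=\phi_a(\gamma)$ and the following property. If $W$ does not depend on $\theta_a$, then
$$\mathbb E[\theta_aWG(\mu)]=\sum_\beta\frac{\lambda^{\beta/2}\sqrt{|\beta|!}}{\beta!\,\gamma^{|\beta|/2}}\,\mathbb E\big[g_{a,|\beta|}(\theta_a)\,z^\beta\,W\,\partial^\beta G(\mu)\big],$$
where $\beta$ ranges over multisets of entries of channel $a$.

**Proof of Lemma 4.** Part (i) is Taylor's formula for the value of $G$ at $z_i=1$ about $z_i=0$.

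For (ii), let $y=\theta_a+N/\sqrt\gamma$ and $\bar u(y)=\mathbb E[\theta_a\mid y]$, and define
$$g_{a,k}(\theta)=\mathbb E\big[\bar u(\theta+N/\sqrt\gamma)\,\mathrm{He}_k(N)\big]\big/\sqrt{k!}.$$
Parseval's identity gives the stated sum of squares.

Any univariate polynomial $P$ can be written as $P(\theta)=\mathbb E\tilde P(\theta+N/\sqrt\gamma)$ for some polynomial $\tilde P$. Gaussian integration by parts gives $\mathbb E[\tilde P(\theta+N/\sqrt\gamma)\mathrm{He}_k(N)]=\gamma^{-k/2}P^{(k)}(\theta)$. Therefore
$$\mathbb E[\theta_aP(\theta_a)]=\mathbb E[\theta_a\tilde P(y)]=\mathbb E[\bar u(y)\tilde P(y)]=\sum_k\frac{\mathbb E[g_{a,k}(\theta_a)P^{(k)}(\theta_a)]}{\sqrt{k!\,\gamma^k}}.$$
Apply this to $G(\mu)$ as a function of $\theta_a$, for which $P^{(k)}=\sum_{|\beta|=k}(k!/\beta!)\lambda^{\beta/2}z^\beta\partial^\beta G$. □

**Lemma 5.** Let $\mathcal R$ be a set of channels, and condition throughout on $(\theta_a)_{a\in\mathcal R}$. Let $D\ge1$ be an integer, let $x,M>0$, and put $w_j=e^M\eta_j^2/(1-\eta_j)$. Suppose that $\sum_jw_j+2D+1\le x$, that $\gamma_a'(x)\le1$ for all $a\notin\mathcal R$, and that
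$$\sum_{a\in\mathcal R}\gamma_a'(x)\theta_a^2+\sum_{a\notin\mathcal R}\big\{\psi_a(x)+\gamma_a'(x)^2\big\}+D^3\max_{a\notin\mathcal R}\gamma_a'(x)\le M. \tag{11}$$
Then $(\mathbb E[z_{i_0}f])^2\le e\,w_{i_0}\,\mathbb Ef^2$ for every node $i_0$ and every polynomial $f$ of degree at most $D$.

**Proof of Lemma 5.**

*(I) Bessel's inequality.* Write $\mathbb E[f\mid z,\theta]=F(\mu)$. Here $F$ is the expectation of $f$ as a function of the means of the independent entries. It is a polynomial of degree at most $D$ and is affine in each layer entry.

Call $\alpha$ *null* if $z_j=0$ for every node $j$ occurring in it. Given $(z,\theta)$, consider the products $\prod\mathrm{He}_{\alpha_{a,I}}(Y_{a,I})$ over null $\alpha$ with no repeated layer entry. They are orthogonal, have squared norms $\alpha!$, and have inner products $\partial^\alpha F(\mu)$ with $f$. If $\alpha$ repeats a layer entry, then $\partial^\alpha F=0$. Hence
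$$\mathbb E[f^2\mid z,\theta]\ge\sum_{\alpha\text{ null}}\frac{(\partial^\alpha F(\mu))^2}{\alpha!}. \tag{12}$$

*(II) Rewriting.* Start from $\mathbb E[z_{i_0}F(\mu)]$ and rewrite each term in rounds. A node is *pending* in a term if the term contains its label as a factor. A round has two parts.

1. Apply Lemma 4(i) to the smallest pending node $i$, using $z_i^2=z_i$. This *node move* selects a multiset $\beta_i$, and $i$ becomes *processed*.
2. Call a channel $a\notin\mathcal R$ *fresh* if it occurs exactly once in $\beta_i$ and occurred in no earlier round. The coefficient of the term is then $\theta_a$ times a function free of $\theta_a$. Apply Lemma 4(ii) with $\gamma=\gamma_a(x)$ to each fresh channel, in a fixed order. This *channel move* selects a multiset $\beta_a$.

We discard two kinds of terms, both of which vanish. The first have more than $D$ selected entries in total. In the second, a move selects an entry containing a node $j$ processed in an earlier move, so that the term has the factor $z_j(1-z_j)$.

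At most $2D+1$ nodes occur in a surviving term, so the procedure ends with no pending node. Call the resulting sequence of multisets a *history* $H$, and let $\alpha_H$ be their sum. We obtain
$$\mathbb E[z_{i_0}f]=\sum_H\mathbb E\big[c_H\,\partial^{\alpha_H}F(\mu)\big],$$
where the coefficient $c_H(z,\theta)$ vanishes unless $\alpha_H$ is null. By (12) and the Cauchy–Schwarz inequality,
$$(\mathbb E[z_{i_0}f])^2\le\mathbb Ef^2\cdot\sum_\alpha\alpha!\;\mathbb E\Big(\sum_{H:\alpha_H=\alpha}c_H\Big)^2. \tag{13}$$

*(III) Histories with the same entries.* Call an entry selected by a node move *late* if its channel lies outside $\mathcal R$ and occurred in an earlier round. Let $q(H)$ count the late entries with multiplicity.

A history is determined by $\alpha_H$ and its multiset of late entries, as one sees by replaying the moves. A node move at $i$ must take all remaining entries containing $i$, since no later move may. A channel move at $a$ must take all remaining entries of channel $a$ except the late ones, since every later selection from that channel is late. Therefore
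$$\sum_{H:\alpha_H=\alpha}D^{-q(H)}\le\sum_q\binom DqD^{-q}\le e .$$

An entry can be selected in at most two moves, namely a channel move followed by a node move, and in the latter it is late. Hence $\alpha_H!\le D^{q(H)}\prod_{\text{moves}}\beta!$. By the Cauchy–Schwarz inequality, the sum in (13) is at most
$$e\sum_HD^{2q(H)}\Big(\prod_{\text{moves}}\beta!\Big)\mathbb Ec_H^2 .$$

Put $\tilde\lambda_a=\lambda_a\theta_a^2$ for $a\in\mathcal R$, and $\tilde\lambda_a=\lambda_a$ otherwise. Bound the remaining powers of $\theta_a^2$, $a\notin\mathcal R$, by one, and use the independence of the latent variables. The last display is then at most $e\sum_H\mathcal W(H)$, where
$$\mathcal W(H)=D^{2q(H)}\prod_{\text{node moves}}\frac{\eta_i^2}{1-\eta_i}\frac{\tilde\lambda^{\beta_i}}{\beta_i!}\prod_{\text{channel moves}}\frac{|\beta_a|!\,\lambda^{\beta_a}}{\beta_a!\,\gamma_a(x)^{|\beta_a|}}\,\mathbb Eg_{a,|\beta_a|}^2 .$$

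*(IV) Summing over histories.* Extend $\mathcal W$ to partial histories by including a factor $w_j$ for each pending node $j$. The empty history has weight $w_{i_0}$. It suffices to show that the extensions of any partial history by one round have total weight at most its own.

List the entries of a move in order. A node in an entry contributes $w_j$ if it has not occurred before, and at most $1$ otherwise. Whatever the earlier entries were, these contributions sum over all nodes to at most $\sum_jw_j+2D+1\le x$.

In a channel move of size $k$, the factor $k!/\beta_a!$ counts the orderings of $\beta_a$. Each entry, summed over its nodes, contributes at most $\lambda_ax^{r_a}/r_a!=\gamma_a(x)$. Summing over all outcomes of the move therefore multiplies the weight by at most $\sum_k\mathbb Eg_{a,k}^2=\phi_a(\gamma_a(x))$.

Now consider a node move at $i$ that selects $k_a$ entries of each channel $a$. Summing over their other nodes gives at most $\prod_a(\tilde\lambda_ax^{r_a-1})^{k_a}/k_a!$, and $\lambda_ax^{r_a-1}=\gamma_a'(x)$. Include the factors $D^2$ for late entries and the bounds for the ensuing channel moves. The sum over $(k_a)$ then factorizes over the channels:

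- A channel in $\mathcal R$ gives $\exp\{\gamma_a'(x)\theta_a^2\}$.
- A channel outside $\mathcal R$ that occurred in an earlier round gives $\exp\{D^2\gamma_a'(x)\}$. There are at most $D$ such channels.
- Any other channel gives $1+\psi_a(x)+\sum_{k\ge2}\gamma_a'(x)^k/k!\le\exp\{\psi_a(x)+\gamma_a'(x)^2\}$.

By (11), the product is at most $e^M$. The round thus replaces the factor $w_i$ by a total of at most $e^M\eta_i^2/(1-\eta_i)=w_i$. Hence $\sum_H\mathcal W(H)\le w_{i_0}$, and (13) proves the lemma. □

**Proof of Theorem 2.** We apply Lemma 5 with
$$x=x^*,\qquad M=\Psi(x^*)+\epsilon/2,\qquad\mathcal R=\{a:\gamma_a(x^*)>\ell\}.$$
By Lemma 1, $S_n^*\le x^*\le x_n$ and $\Psi(x^*)\le\ell^{1-c}$. Since $S_n^*e^{\Psi(x^*)}=x^*$,
$$\sum_jw_j\le(1+o(1))(1-\epsilon)e^{\epsilon/2}x^*\le x^*-2D-1 .$$

For $a\notin\mathcal R$, we have $\gamma_a'(x^*)\le2\gamma_a(x^*)/x^*\le2\ell/x^*$ and $\gamma_a(x^*)\le C\ell\,\phi_a(\gamma_a(x^*))$. It follows that
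$$D^3\max_{a\notin\mathcal R}\gamma_a'(x^*)\le\frac2{\ell^2},\qquad\sum_{a\notin\mathcal R}\gamma_a'(x^*)^2\le\frac{C\ell\,\Psi(x^*)}{x^*}=o(1).$$

For the channels in $\mathcal R$, Lemma 1(i) gives
$$\sum_{a\in\mathcal R}\gamma_a'(x^*)\,\mathbb E\theta_a^2\le\Big(1+\frac C\ell\Big)\sum_{a\in\mathcal R}\psi_a(x^*)=\sum_{a\in\mathcal R}\psi_a(x^*)+o(1).$$
By Assumption C, $\sum_{a\in\mathcal R}\gamma_a'(x^*)\theta_a^2$ has variance at most $n^{-c}$. Thus (11) holds with probability $1-o(1)$ over $(\theta_a)_{a\in\mathcal R}$.

On this event, Lemma 5 gives, conditionally,
$$\mathbb E(f_i-z_i)^2\ge\eta_i-2\sqrt{e\,w_i\,\mathbb Ef_i^2}+\mathbb Ef_i^2\ge\eta_i-e\,w_i\ge\eta_i\big(1-n^{-c+o(1)}\big).$$
Averaging over $(\theta_a)_{a\in\mathcal R}$ completes the proof. □

### A.3. The Corollaries

For the uniform prior on $\{\pm1\}$, (5) and $\phi'\le1$ give
$$\frac{\gamma}{1+\gamma}\le\phi(\gamma)\le\min(1,\gamma). \tag{14}$$

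**Proof of Corollary 1.** Here $\Psi(x)=\Lambda x+\Delta^2\phi(\gamma)$ with $\gamma=\Delta^2x/p$. Put $B_1=1/\{e(\Lambda+\Delta^4/p)\}$ and $B_2=e^{-1-\Delta^2}/\Lambda$. The upper bounds in (14) give $S_n^*\ge\max(B_1,B_2)$.

For the reverse inequality, fix a small $\sigma>0$ and use the lower bound in (14).

- If $\gamma\le\sigma$, then $xe^{-\Psi(x)}\le(1+\sigma)B_1$.
- If $\gamma\ge\Delta^2/\sigma$, then $xe^{-\Psi(x)}\le e^\sigma B_2$.
- In between, $xe^{-\Psi(x)}\le\min(1/\Lambda,\,p/\sigma)\,e^{-\sigma\Delta^2/2}$. This is $o(B_1)$ if $\Delta\to\infty$, and it is $o(B_2)$ if $\Delta$ is fixed and $p\Lambda\to0$.

Letting $\sigma\to0$ proves the claim. □

**Proof of Corollary 2.** By (14), $\Psi(t\Lambda_2^{-1/3})\to t^3/2+\Delta^2$ uniformly for $t$ in compact subsets of $(0,\infty)$, and $x_n\sim(2/\Lambda_2)^{1/3}$. By Lemma 1(iii), $x^*\Lambda_2^{1/3}$ stays in such a compact set. The claim follows from $\sup_{t>0}te^{-t^3/2}=\{2/(3e)\}^{1/3}$. □

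**Proof of Corollary 3.** Given the attributes, the model is that of Section 2.1. The sum $S_n$ has mean $kh$ and variance at most $kh$, while $S_n^*\to\infty$. With probability tending to one, the hypothesis of the relevant theorem therefore holds with $\epsilon/2$ in place of $\epsilon$. This gives exact recovery.

For the lower bound at node $i$, apply Theorem 2 on the event $\sum_{j\ne i}\eta_j^2\le(1-\epsilon/2)S_n^*-1$. This event has probability $1-o(1)$ and is independent of $\eta_i$, so averaging gives the bound $(1-o(1))\mathbb E\eta_i$. □
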